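# A Square-Root Law for Selective Deconfounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that treatment, outcome and a covariate with $d$ strata are recorded for a large population, while a confounder with $k$ categories can be revealed only at a cost. We determine, for every covariate distribution, how many reveals are needed to estimate the average treatment effect (ATE) to accuracy $\epsilon$. Under fixed overlap, the worst case over covariate distributions is of order
$$\frac1{\epsilon^2}+\frac{k}{\epsilon\log k}\min\Big\{\sqrt d,\frac1\epsilon\Big\}.$$
Every policy with a fixed quota per stratum pays at least linearly in $d$. An optimal policy instead draws its quotas from a heavy-tailed distribution, and no adaptive policy improves on it by more than a constant factor. We also determine how much confounded data is necessary and sufficient. Finally, we show that selective deconfounding can reproduce the exact distribution of any adaptive trial with $N$ participants. When overlap and the treatment-outcome frequencies are bounded below, the optimal expected cost is of order $N+k\sqrt{N\min\{N,d\}}$.

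## 1 Introduction

Observational records are often abundant while one confounder, such as a genotype, is expensive to measure. Gan, Li, Lipton and Tayur (2021) formalized this situation as *selective deconfounding*: the analyst sees the confounded records and then chooses whose confounder to reveal. They asked how much the confounded data help and which selection policy is best.

Their analysis concerns four groups of records, indexed by a binary treatment and a binary outcome. In that setting, an even split of $4m$ reveals can imitate any policy that uses $m$, so further optimization gains only a constant. Real records also contain covariates, which Gan et al. propose to handle by applying their method within each stratum. Once covariates are present, the choice of policy affects the rate.

Our first question is therefore: *with covariates, which records should be deconfounded, and how many?* We give matching upper and lower bounds for every covariate distribution. For $d$ equally likely strata, fixed quotas pay a factor of about $d$ for the covariate. Randomized quotas pay at most $\sqrt d$, and their cost stops growing once $d$ exceeds $\epsilon^{-2}$.

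Next we ask: *how much confounded data does this gain require?* We characterize, up to constants, all pairs of confounded and deconfounded sample sizes that permit accuracy $\epsilon$.

Deconfounding is usually considered because a trial is infeasible. This leads to a last question: *how many reveals replace a trial?* We construct a policy whose output has exactly the law of the trial's data, and we prove that its cost is optimal. The same square-root law appears.

## 2 Related Work

Two-phase sampling goes back to Neyman (1938). Its semiparametric theory (Robins et al., 1994) and the resulting optimal designs (e.g., Wang et al., 2023) concern asymptotic variance when the nuisance functions can be estimated well. In our setting most strata may receive too few reveals for that.

For fully observed data with $k$ categories and $n$ records, Zeng et al. (2024) prove a minimax lower bound of $n^{-1}+(k/(n\log n))^2$ on the squared error. Tan and Syrgkanis (2026) report a matching upper bound. Our rates agree with theirs when $d=1$ or when every record is deconfounded. The polynomial approximation and moment matching that we use within a stratum follow Jiao et al. (2015), Wu and Yang (2016, 2019) and Zeng et al. (2024).

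Removing bias by a randomized telescoping sum comes from multilevel Monte Carlo (Heinrich, 2001; Giles, 2008; Rhee and Glynn, 2015; Blanchet and Glynn, 2015). The $2/3$-norm in our bounds also occurs in identity testing (Valiant and Valiant, 2017).

Exact simulation from unknown distributions is the Bernoulli factory problem (Keane and O'Brien, 1994; Nacu and Peres, 2005). Li and Liu (2026) bound the cost of reproducing one experiment from another in terms of relative entropy. Our emulator combines exact matching with the layered multishift coupler of Wilson (2000).

The contributions here are (i) the optimal allocation across strata, with a lower bound against all adaptive policies, (ii) the joint requirement on the two sample sizes, and (iii) the optimal nonasymptotic cost of emulating a trial.

## 3 Methods and Theory

Let $T,Y\in\{0,1\}$ be the treatment and outcome. Let $X\in[d]$ be an observed covariate with $p_x=P(X=x)$, and let $Z\in[k]$, $k\ge2$, be the hidden confounder. Adjusting for $(X,Z)$ gives
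$$\psi_t(x)=\sum_zP(z\mid x)\,P(Y=1\mid x,t,z),\qquad \mathrm{ATE}=\sum_xp_x\big(\psi_1(x)-\psi_0(x)\big).$$
We assume overlap in the form
$$P(t\mid x)>0,\qquad P(z\mid x,t)\ge\beta P(z\mid x), \tag{1}$$
where $\beta\in(0,1/4]$. Policies may be randomized and adaptive. A policy and estimator are *$\epsilon$-accurate* if $P(|\widehat{\mathrm{ATE}}-\mathrm{ATE}|\le\epsilon)\ge2/3$ for every distribution under consideration.

Throughout, $K=k/\log k$, and $\epsilon$ is at most a small absolute constant. The constants $c,C$ and those in $\lesssim,\gtrsim,\asymp$ depend only on $\beta$, except in Theorem 4 and its proof, where they are absolute.

### 3.1 Generalizability of the Model

Several categorical covariates can be merged into $X$, so $d$ may be exponential in their number. The same holds for $Z$. We assume no smoothness or other relation between strata. Condition (1) allows arbitrarily rare treatments and arbitrarily rare categories. For $d=1$, it follows from the assumption $P(z\mid y,t)\ge\beta$ of Gan et al.

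### 3.2 Infinite Confounded Data

Here $P_{X,T,Y}$ is known. A *reveal* in group $(x,y,t)$ returns an independent draw from $P(Z\mid x,y,t)$.

**Fixed Quotas.** A policy has *fixed quotas* if it makes at most $m_x$ reveals in stratum $x$, where the $m_x$ are nonrandom and sum to $m$. The quotas may depend on $P_{X,T,Y}$, and the policy may be adaptive within them. This includes the three policies of Gan et al., applied stratum by stratum.

**Proposition 1 (Lower Bound).** *Let $X$ be uniform. An $\epsilon$-accurate policy with fixed quotas needs $m\ge d/2$. If $k\ge C\log^2(dk)$, then both fixed quotas and passive sampling need*
$$m\gtrsim\frac{dk}{\epsilon\log(dk)}.$$

The proof is in Appendix A.5. The obstacle is bias. With $m/d$ reveals per stratum, rare categories leave a bias of roughly $Kd/m$ in each stratum, and these biases can all have the same sign.

**A Multilevel Selection Policy.** Occasionally examining a stratum much more deeply replaces its bias by noise of comparable size. The noise then averages out across strata.

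Let $f(u)=\min\{u,u^{2/3}\}$ and $F(\tau)=\sum_xf(p_x/\tau)$. The function $\tau^2F(\tau)$ increases continuously from $0$ to $\infty$. Define $\tau$ and $D$ by
$$\tau^2F(\tau)=\epsilon^2,\qquad D=D(p,\epsilon)=F(\tau). \tag{2}$$
For each arm $t$ and stratum $x$, the policy proceeds as follows.

1. Set $m_x=C\big(p_x\epsilon^{-2}+Kf(p_x/\tau)\big)$ and $M_x=\max\{m_x,K\}$.
2. Activate each level $\ell=0,1,\dots$ independently with probability $(m_x/M_x)2^{-3\ell/2}$.
3. At each active level, deconfound $\mathrm{Poi}(2^\ell M_x)$ random records of the stratum. Deconfound another $\mathrm{Poi}(2^\ell M_x)$ of its records with treatment $t$.

All records are selected before any confounder is seen.

**Theorem 1 (Upper Bound).** *This policy uses $O(\epsilon^{-2}+KD)$ reveals in expectation and admits an unbiased estimator of the ATE with variance at most $\epsilon^2/10$. Consequently, a hard budget of $O(\epsilon^{-2}+KD)$ reveals suffices for $\epsilon$-accuracy.*

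The proof (Appendix A.2) telescopes polynomial bias corrections across the levels.

**Hardness of the Problem.** This policy is optimal for each covariate distribution separately.

**Theorem 2 (Lower Bound).** *For every $p$, every $\epsilon$-accurate policy needs $\Omega(\epsilon^{-2}+KD)$ reveals. This holds even if $P(y,t\mid x)=1/4$ for all $x,y,t$.*

The proof (Appendix A.4) hides an independent sign in each block of strata. Learning a sign costs an amount proportional to its contribution to the variance of the ATE.

To interpret $D=\epsilon^2/\tau^2$, put $\|p\|_{2/3}=(\sum_xp_x^{2/3})^{3/2}\le\sqrt d$. The bounds $f(u)\le u$ and $f(u)\le u^{2/3}$ give
$$D\le\min\{\epsilon^{-2},\ \|p\|_{2/3}/\epsilon\}.$$
The first value is attained when all $p_x\le\tau$, and the second when all $p_x\ge\tau$. One of these cases always holds for uniform $p$.

**Corollary 1 (Worst-Case Guarantee).** *The worst-case optimal number of reveals over covariate distributions on $[d]$ is of order*
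$$m^*=\epsilon^{-2}+K\epsilon^{-1}\min\{\sqrt d,\epsilon^{-1}\},$$
*and the uniform distribution attains this order.*

### 3.3 Finite Confounded Data

Now only $n$ i.i.d. confounded records are available, and $m$ of them may be deconfounded, where $2\le m\le n$. The law of $(X,T,Y)$ is unknown. Because both arms must now appear in the data, we strengthen (1) to $P(t\mid x,z)\ge\beta$.

**Theorem 3 (Upper and Lower Bound).** *An $\epsilon$-accurate policy exists if*
$$m\ge Cm^*\qquad\text{and}\qquad n\log m\ge C\,dk/\epsilon,$$
*and it can select all its records in one round. Conversely, every $\epsilon$-accurate policy satisfies both inequalities with $c$ in place of $C$.*

The proof is in Appendix B. Only the inexpensive sample has to grow in proportion to $dk$. For example, a binary confounder requires $m\asymp\epsilon^{-2}$ reveals for every $d$, and this budget is attainable precisely when $n\gtrsim\epsilon^{-2}+d/(\epsilon\log(1/\epsilon))$. Gan et al. observe that $n$ of order $m$ is enough in their model. With covariates, the necessary ratio $n/m$ is unbounded.

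### 3.4 Emulating a Trial

A *trial of size $N$* chooses a pair $(x,t)$ at most $N$ times, possibly at random and in response to earlier outcomes. Each time it observes a fresh $\mathrm{Bernoulli}(\psi_t(x))$ outcome. A *perfect emulator* answers these requests using infinite confounded data and reveals. Its transcript must have exactly the trial's law under every distribution in the model.

**Theorem 4 (Upper and Lower Bound).** *Assume (1) and $P(y,t\mid x)\ge v>0$ for all $x,y,t$. There is a perfect emulator whose expected number of reveals, for every trial of size $N$, is at most*
$$\frac{8N}{\beta}+\frac{15k}{\beta}\min\Big\{N,\sqrt{dN/v}\Big\}.$$
*For $k\ge3$ and $\beta,v\le1/8$, this worst-case cost is optimal up to an absolute constant.*

The proof is in Appendix C. Every guarantee for trial data, including exact tests, confidence sequences and regret bounds, holds unchanged for the emulated data. Table 1 shows that estimating the ATE alone saves at most a factor of order $\log k$ over emulating a trial of the same precision.

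| Task | Reveals |
|---|---|
| ATE, fixed quotas or passive sampling, $k\ge C\log^2(dk)$ | $\gtrsim dk/(\epsilon\log(dk))$ |
| ATE, optimal policy | $\asymp\epsilon^{-2}+\frac{k}{\epsilon\log k}\min\{\sqrt d,\epsilon^{-1}\}$ |
| Perfect emulation, $N\asymp\epsilon^{-2}$ | $\asymp\epsilon^{-2}+\frac{k}{\epsilon}\min\{\sqrt d,\epsilon^{-1}\}$ |

*Table 1: Worst-case costs for fixed $\beta$ and $v$.*

## 4 Conclusion

With covariates, the selection policy changes the sample complexity of deconfounding by a polynomial factor. Randomization across strata achieves the full gain for the ATE, and adaptivity adds at most a constant. Three questions remain. We have not determined the sharp dependence on $\beta$ in Theorems 1–3. The emulator assumes unlimited confounded data. Finally, our constants are not optimized, and the policies have not been evaluated empirically.

## A Proofs for Infinite Confounded Data

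### A.1 Review of Classical Results

We use the Berry–Esseen theorem and the following standard facts.

- **Markov's polynomial inequality.** On an interval of length $a$, a polynomial $Q$ of degree at most $L$ satisfies $\|Q'\|_\infty\le2L^2\|Q\|_\infty/a$.
- **Chebyshev polynomials.** We have $T_L(1)=1$ and $T_L'(1)=L^2$. On $[-1,1]$, $|T_L|\le1$ and $|T_L'|\le L^2$. Outside it, $|T_L(y)|\le|2y|^L$. The absolute coefficients of $T_L(1-2y)$ sum to $T_L(3)\le6^L$.
- **Inverse moments.** For $W\sim\mathrm{Poi}(\lambda)$, $E(W+1)^{-1}\le1/\lambda$ and $E(W+1)^{-2}\le2/\lambda^2$. For $W\sim\mathrm{Bin}(r-1,y)$, $E(W+1)^{-1}\le1/(ry)$.
- **Binomial atoms.** The largest atom of $\mathrm{Bin}(r,y)$ lies between $c/(1+\sqrt{ry})$ and $((r+1)y(1-y))^{-1/2}$.
- **Chain rule.** Suppose two instances share $P_{X,T,Y}$ and each reveal has Kullback–Leibler divergence at most $a$. Then a policy's outputs have divergence at most $a$ times its expected cost under the first instance.

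### A.2 Proof of Theorem 1

We construct bias-correcting weights, analyze one stratum, and then sum over strata.

**Step 1: Weights.**

**Lemma 1.** *For each integer $L\ge1$ there is a function $u_L$ on the nonnegative integers with $u_L(0)=1$ and $|u_L(j)|\le6^L2^{-j}$, such that $r_L(\lambda)=E\,u_L(\mathrm{Poi}(\lambda))$ satisfies*
$$|r_L(\lambda)|\le\min\{1,4/(L\lambda)\}.$$

*Proof.* Let $Q(\lambda)=\frac2{L\lambda}\big(1-T_L(1-\frac\lambda{2L})\big)$. This is a polynomial of degree $L-1$ with $Q(0)=1$. Set $u_L(j)=Q^{(j)}(0)$, so that $r_L(\lambda)=e^{-\lambda}Q(\lambda)$. For $j<L$, the coefficient bound gives $|u_L(j)|\le6^Lj!/(4L)^j\le6^L2^{-j}$.

On $[0,4L]$ we have $0\le Q(\lambda)\le\min\{1,4/(L\lambda)\}$. For $\lambda>4L$, we have $|T_L(1-\frac\lambda{2L})|\le(\lambda/L)^L\le e^\lambda$, and hence $|r_L(\lambda)|\le4/(L\lambda)\le1$. ∎

From now on, take $L=\lceil(\log k)/8\rceil$ and $u=u_L$. Then $36^L\lesssim\sqrt k$, so $36^L\lesssim K$ and $36^Lk\lesssim K^2$.

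**Step 2: One level.** Fix $(x,t)$. Write $a_z=P(x,z)$, $p=\sum_za_z$ and $\mu_z=P(Y=1\mid x,t,z)$. The target is $\theta=\sum_za_z\mu_z=p_x\psi_t(x)$.

Let $b_z\ge\beta a_z$ satisfy $\sum_zb_z\le p$. A *sample of rate $s$* consists of independent counts $A_z\sim\mathrm{Poi}(sa_z)$ and $B_z\sim\mathrm{Poi}(sb_z)$, together with the mean $\bar Y_z$ of $B_z$ independent $\mathrm{Bernoulli}(\mu_z)$ outcomes. Set $\bar Y_z=0$ if $B_z=0$. Such a sample costs at most $2sp$ reveals in expectation. Step 3 of the policy produces one with $b_z=p_xP(z\mid x,t)$.

For $h$ with $h(0)=0$, define
$$G_s(h)=\frac1s\sum_zA_zh(B_z)\bar Y_z,\qquad\text{so that}\qquad EG_s(h)=\sum_za_z\mu_z\,Eh(B_z).$$
Suppose $|h(j)|\le H(3/4)^j$, and put $\lambda_z=sa_z$. Independence gives
$$\operatorname{Var}G_s(h)\le\frac{H^2}{s^2}\sum_z\lambda_z(1+\lambda_z)e^{-7\beta\lambda_z/16}\lesssim H^2\min\Big\{\frac ps,\frac k{s^2}\Big\}. \tag{3}$$
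For $h=\mathbf 1\{j\ge1\}$, use $\operatorname{Var}\bar Y_z\le E[2/(B_z+1)]\le2/(sb_z)$. This gives $\operatorname{Var}(A_z\bar Y_z)\le\lambda_z(1+2/\beta)$, and hence $\operatorname{Var}G_s(h)\lesssim p/s$.

Define
$$V(s)=\min\{Kp/s,\ K^2/s^2\},\qquad\theta_L(s)=\sum_za_z\mu_z\big(1-r_L(sb_z)\big).$$
Lemma 1 implies
$$|\theta_L(s)-\theta|\le\min\Big\{p,\frac{4k}{\beta Ls}\Big\},\qquad\text{so}\qquad(\theta_L(s)-\theta)^2\lesssim V(s). \tag{4}$$
Writing $1-u=\mathbf 1\{j\ge1\}+(\mathbf 1\{j=0\}-u)$, we obtain
$$EG_s(1-u)=\theta_L(s),\qquad\operatorname{Var}G_s(1-u)\lesssim p/s+V(s). \tag{5}$$
Finally, let $h^*(j)=E\,u(\mathrm{Bin}(j,1/2))-u(j)$. Then $h^*(0)=0$ and $|h^*(j)|\le2\cdot6^L(3/4)^j$. Poisson thinning, (3) and (4) give
$$EG_s(h^*)=\theta_L(s)-\theta_L(s/2),\qquad E\big[G_s(h^*)^2\big]\lesssim V(s). \tag{6}$$

**Step 3: One stratum.**

**Lemma 2.** *Let $0<\rho\le s\le n$, where $n/s$ is a power of two or $n=\infty$. There is an estimator $\hat\theta$ with mean $\theta_L(n)$, where $\theta_L(\infty)=\theta$, with expected cost at most $7\rho p$, and with*
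$$\operatorname{Var}\hat\theta\lesssim\frac p\rho+V(\rho)+\Big(\frac s\rho-1\Big)p^2+\mathbf 1\{s<n\}\frac{K^2}{\rho s}. \tag{7}$$

*Proof.* For each $\ell\ge0$ with $2^\ell s\le n$, draw $I_\ell\sim\mathrm{Bernoulli}(\pi_\ell)$ independently, where $\pi_\ell=(\rho/s)2^{-3\ell/2}$. Using independent samples, purchased only when $I_\ell=1$, set
$$\hat\theta=\frac{I_0}{\pi_0}G_s(1-u)+\sum_{\ell\ge1}\frac{I_\ell}{\pi_\ell}G_{2^\ell s}(h^*).$$
The expected cost is at most $2\rho p\sum_\ell2^{-\ell/2}\le7\rho p$.

The first term has variance $\pi_0^{-1}\operatorname{Var}G_s(1-u)+(\pi_0^{-1}-1)\theta_L(s)^2$. By (5), $|\theta_L(s)|\le2p$ and $(s/\rho)V(s)\le V(\rho)$, this is bounded by the first three terms of (7). The other levels exist only if $s<n$. By (6), their total variance is at most a constant times
$$\sum_{\ell\ge1}\frac s\rho\,2^{3\ell/2}\frac{K^2}{4^\ell s^2}\lesssim\frac{K^2}{\rho s}.$$
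The means telescope. When $n=\infty$, the sum has finitely many nonzero terms almost surely and converges in $L^2$. ∎

**Step 4: All strata.** The policy uses Lemma 2 with $n=\infty$, $\rho=m_x/p_x$ and $s=\max\{\rho,K/p_x\}$. The last two terms of (7) are then each at most $V(\rho)$. Therefore
$$\operatorname{Var}\hat\theta\lesssim p_x^2\Big(\frac1{m_x}+\min\Big\{\frac K{m_x},\frac{K^2}{m_x^2}\Big\}\Big)\le\frac{p_x\epsilon^2+\tau^2f(p_x/\tau)}C,$$
where we used $y^2\min\{f(y)^{-1},f(y)^{-2}\}=f(y)$.

Sum over strata and subtract the two arms. The resulting estimator is unbiased, and by (2) its variance is at most $\epsilon^2/10$ for large $C$. Its expected cost is at most $14\sum_xm_x=14C(\epsilon^{-2}+KD)$. Abort if the selected records exceed ten times this bound. By Markov's and Chebyshev's inequalities, the failure probability is at most $1/5$. ∎

### A.3 Hard Instances

A *pair* with parameters $(\xi,\alpha,w)$, where $\xi\ge0$, $|\alpha|\le1$ and $|w|\le1/2$, consists of two categories $\sigma=\pm1$ with these weights:

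| Group $(y,t)$ | Each of $(0,0)$ and $(1,0)$ | $(0,1)$ | $(1,1)$ |
|---|---|---|---|
| Weight of $\sigma$ | $\xi(1+\sigma\alpha/2)/8$ | $\xi(1+\sigma w)/8$ | $\xi/8$ |

Each group has total weight $\xi/4$. Normalizing any collection of pairs thus gives a distribution with $P(y,t)=1/4$ and $P(t\mid z)\ge1/4$. Its control regression is $1/2$ and its treated regression is $1/(2+\sigma w)$. Summing over $\sigma$ gives
$$\mathrm{ATE}=\frac1{\sum_j\xi_j}\sum_j\Gamma_j,\qquad\Gamma_j=\frac{\xi_j(w_j^2-\alpha_jw_j)}{4(4-w_j^2)}. \tag{8}$$

**Lemma 3.** *Let $L\ge40$ be an integer and $\kappa=1/(7000L)$. There are two priors on a pair, indexed by $\chi=\pm1$, with the following properties.*

1. *The law of $\xi$ is the same under both, with $E\xi=1$ and $E\xi^2\le700L^2$.*
2. *$E_\chi\Gamma=c_0-\chi\gamma$ for some $c_0$ and some $\gamma\ge1/400$.*
3. *Let $P_\chi$ be the mixture law of eight independent Poisson counts whose means are $\kappa$ times the weights. For every count vector $\nu$,*
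$$|P_+(\nu)-P_-(\nu)|\le e^{-L}\min\{P_+(\nu),P_-(\nu)\}.$$

*Proof.* **Step 1: Moment matching.** Let $\varphi(\xi)=2\xi/(16\xi^2-1)$ on $I=[1,21L^2]$. Suppose a polynomial $Q$ of degree at most $L$ were within $1/50$ of $\varphi$ on $I$. Then $|Q|\le0.154$, so $|Q'|\le0.0154$ by Markov's polynomial inequality. This forces $\varphi(1)-\varphi(2)\le0.056$, whereas $\varphi(1)-\varphi(2)>0.069$.

By the Hahn–Banach and Riesz theorems, there is therefore a signed measure $\varsigma$ on $I$, of total variation one, that annihilates all such polynomials and satisfies $\int\varphi\,d\varsigma\ge1/50$.

**Step 2: The priors.** Give $\xi$ the measure $|\varsigma|(d\xi)/(2\xi)$ on $I$, an atom of mass $1/(1400L^2)$ at $700L^2$, and the remaining mass at $0$. On $I$, set $w=1/(2\xi)$ and $\alpha=\chi\,\frac{d\varsigma}{d|\varsigma|}(\xi)$. At the two atoms, set $\alpha=w=0$.

Property 1 is immediate. On $I$ we have $w/(4-w^2)=\varphi(\xi)$, so property 2 holds with $\gamma=\frac18\int\varphi\,d\varsigma$.

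**Step 3: The likelihoods.** Let $s=\sum_i\nu_i$ and $\nu!=\prod_i\nu_i!$. On $I$, for fixed $\alpha$, all weights are affine in $\xi$, and those involving $\alpha$ are multiples of $\xi$. Every weight is at most $3\xi/16\le4L^2$. Hence
$$P_+(\nu)-P_-(\nu)=\frac{\kappa^s}{\nu!}\int e^{-\kappa\xi}R_\nu(\xi)\,d\varsigma,$$
where $R_\nu$ is a polynomial of degree at most $s$ with $|R_\nu|\le(4L^2)^s$ on $I$.

If $s\le L/2$, we may subtract from $e^{-\kappa\xi}$ its Taylor polynomial of degree $L-s$ without changing the integral. Since $\kappa\xi\le0.003L$, the remainder is at most $(0.006e)^{L/2}\le21^{-L/2}$.

For every $s$, the atom at $700L^2$ gives
$$P_\pm(\nu)\ge\frac{\kappa^s}{\nu!}\,\frac{e^{-L/10}(87.5L^2)^s}{1400L^2}.$$
If $s>L/2$, then $(4/87.5)^s\le21^{-L/2}$. In both cases the relative difference is at most $1400L^2e^{L/10}21^{-L/2}\le e^{-L}$. ∎

For $\eta\in(0,1/2]$, let $\mathcal H_\chi(J,L,\eta)$ be the random distribution formed from $J$ independent pairs of Lemma 3 and one fixed pair with parameters $(J(1/\eta-1),0,0)$.

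**Lemma 4.** *Under $\mathcal H_\chi(J,L,\eta)$,*
$$E\big(\mathrm{ATE}-\eta(c_0-\chi\gamma)\big)^2\lesssim\eta^2L^2/J. \tag{9}$$
*Let $s=\lfloor\kappa J/(16\eta)\rfloor$. For $\chi=\pm1$, the joint laws of the first $s$ reveals from each of the four groups have total variation distance at most*
$$Je^{-L}+8e^{-\kappa J/32}. \tag{10}$$

*Proof.* The denominator of (8) has mean $J/\eta$ and is always at least $J/(2\eta)$. The numerator has mean $J(c_0-\chi\gamma)$. Since $|\Gamma_j|\le\xi_j$, both have variance at most $700JL^2$. This proves (9).

Now draw a Poisson sample with means $\kappa$ times the weights, listed in random order. Its two mixture laws are within $Je^{-L}$ by Lemma 3. Given the weights, each group's size is Poisson with mean at least $\kappa J/(8\eta)\ge\max\{2s,\kappa J/4\}$. By a Chernoff bound, each size is below $s$ with probability at most $e^{-\kappa J/32}$. If no size is below $s$, the sample supplies the required i.i.d. reveals. This proves (10). ∎

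### A.4 Proof of Theorem 2

**Step 1: The term $\epsilon^{-2}$.** Put the single pair $(1,1,\pm20\epsilon)$ in every stratum, with the same sign throughout. By (8), the two ATEs differ by more than $2\epsilon$. Each reveal has divergence $O(\epsilon^2)$, so the chain rule gives $m\gtrsim\epsilon^{-2}$. Since $D\le\epsilon^{-2}$, we may now assume that $k$ exceeds any required absolute constant.

**Step 2: Blocks.** Let $A$ be a large absolute constant and $\tau'=A\tau$. The function $f$ is concave and subadditive. In particular $F(\tau)\ge f(1/\tau)$, which gives $\tau\le\epsilon^{3/2}$. Thus $\tau'\le1$ for small $\epsilon$.

Make each stratum with $p_x\ge\tau'$ a block. Pack the others into blocks of mass in $[\tau',2\tau')$, and attach the leftover, of mass below $\tau'$, to any block. For a block $b$ of mass $p_b$, set
$$\omega_b=(p_b/\tau')^{2/3}\ge1,\qquad\eta_b=1/(2\omega_b),\qquad M=\sum_b\omega_b.$$
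Then $M\le F(\tau')\le2M+1\le3M$. Also $D/A\le F(\tau')\le D$. Hence
$$D/(3A)\le M\le D,\qquad(p_b\eta_b)^2=\tau'^2\omega_b/4,\qquad A\epsilon^2/3\le\tau'^2M\le A^2\epsilon^2. \tag{11}$$

**Step 3: The prior.** Let $J=\lfloor k/2\rfloor-1$ and $L=40+\lceil\log k\rceil$. Independently for each block, draw a uniform sign $\chi_b$ and an instance of $\mathcal H_{\chi_b}(J,L,\eta_b)$. Use this instance in every stratum of the block. The confounded distribution does not depend on these draws.

For large $k$, (9) shows that the block's effect equals $c_b-\Delta_b\chi_b+\zeta_b$. Here $c_b$ and $\Delta_b\ge\eta_b/500$ are nonrandom, $E[\zeta_b\mid\chi_b]=0$, and $E\zeta_b^2\lesssim\eta_b^2L^2/J$. By independence and (11), once $k$ is large relative to $A$,
$$P\Big(\Big|\sum_bp_b\zeta_b\Big|>\epsilon\Big)\le0.01. \tag{12}$$

**Step 4: What a policy can learn.** Let $s_b$ be the value of $s$ in Lemma 4. Call the first $s_b$ reveals from each of the block's four groups its *initial data*. For large $k$, (10) is at most $0.01$. The law of the initial data can then be written as $0.99Q+0.01Q_{\chi_b}$, where $Q$ does not depend on $\chi_b$. Call the block *exposed* if the second component is selected. This event is independent of $\chi_b$.

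Give the policy all initial data and all exposure indicators for free. Also *disclose* a block, meaning its sign and all its reveals, if it is exposed or if the policy makes more than $s_b$ reveals in it. Each decision to disclose depends only on information already given. Therefore, conditional on the policy's final information, the undisclosed signs remain independent and uniform.

Exceeding $s_b$ takes at least $\kappa J\omega_b/8\ge cK\omega_b$ reveals. Suppose $m\le cKM/4$. The blocks disclosed in this way then have total $\omega$-weight at most $M/4$. By Markov's inequality, the exposed blocks have weight at most $M/4$ with probability at least $0.96$. On that event, (11) gives
$$\sum_{b\text{ undisclosed}}(p_b\Delta_b)^2\ge\frac{A\epsilon^2}{24\cdot500^2}.$$

**Step 5: Anti-concentration.** On the same event, the sum of $p_b\Delta_b\chi_b$ over undisclosed blocks falls in any interval of length $4\epsilon$ with conditional probability at most $1/2$. If some coefficient exceeds $2\epsilon$, this follows by conditioning on the other signs. Otherwise, Berry–Esseen bounds the probability by $O(A^{-1/2})$, which is at most $1/2$ for large $A$.

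Together with (12), this limits the probability of error at most $\epsilon$ to $0.04+0.5+0.01<2/3$. Hence $m>cKM/4\gtrsim KD$. ∎

### A.5 Proof of Proposition 1

If $m<d/2$, more than half of the strata have quota zero. Giving all of them the pair $(1,0,0)$, or all of them $(1,0,1/2)$, changes the ATE by at least $1/120$ without changing the data. This proves the first claim.

For the second, take $J=\lfloor k/2\rfloor-1$, $L=40+\lceil\log(dk)\rceil$ and $\eta=2000\epsilon$. Lemma 4 then has $s\asymp k/(\epsilon\log(dk))$. Suppose $m\le ds/6$, so that at least half of the strata have quota at most $s$. Give them independent instances of $\mathcal H_\chi(J,L,\eta)$ with a common sign $\chi$, and give the others the pair $(1,0,0)$.

When $k\ge C\log^2(dk)$, the bound (10) multiplied by $d$ is at most $0.01$, so the two transcript laws are within $0.01$. By (9), the ATE is within $\epsilon$ of its center with probability at least $0.99$. The two centers differ by at least $\eta\gamma\ge5\epsilon$. An $\epsilon$-accurate estimator would therefore identify $\chi$ with probability above $0.6$, a contradiction.

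For passive sampling, use the hard instances in all strata. Some stratum receives more than $s$ reveals with probability at most $d(e/6)^s\le0.01$, and the same argument applies. ∎

## B Finite Confounded Data

### B.1 Proof of the Upper Bound in Theorem 3

After reducing $n$ and $m$ by constant factors, we may assume that $n/m$ is a power of two and that $m\ge K$. By Markov's inequality, it suffices to use $O(n)$ records and $O(m)$ reveals in expectation. We treat each arm separately, with $L=\lceil(\log k)/8\rceil$ as in Appendix A.2.

**Step 1: Samples.** For each $s\in\{m,2m,\dots,n\}$, set aside two independent samples of $\mathrm{Poi}(s)$ records. Their restrictions to the strata are independent samples of rate $s$ in the sense of Appendix A.2, with $b_z=P(x,z,t)\ge\beta a_z$. Set aside one more such pair at rate $n$, and a pilot sample of $\mathrm{Poi}(n)$ records. The expected total is at most $7n$.

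**Step 2: Starting levels.** Let $W_x$ be the pilot count of stratum $x$, which requires no reveals, and let $\hat p_x=(W_x+1)/n$. Let $s_x$ be the smallest available rate that is at least $K/\hat p_x$, or $n$ if there is none. Apply Lemma 2 with $\rho=m$ and $s=s_x$. The expected cost over all strata is at most $7m$.

Write $V_x$ for the function $V$ of stratum $x$. If $s_x>m$, then $1<s_x/m\le2K/(m\hat p_x)$. The inverse moment bounds therefore give
$$E(s_x/m-1)p_x^2\lesssim V_x(m).$$
If $s_x<n$, then $s_x\ge\max\{m,K/\hat p_x\}$. Since $E\hat p_x=p_x+1/n$,
$$E\Big[\mathbf 1\{s_x<n\}\frac{K^2}{ms_x}\Big]\le V_x(m)+\frac K{nm}.$$

**Step 3: A final correction.** Let $L'=\lceil\frac18\log\max\{k,m\}\rceil$. Independently in each stratum, with probability $m/n$, reveal the extra sample and add $(n/m)G_n(u_L-u_{L'})$. This costs at most $2m$ reveals in expectation.

The correction changes the stratum's mean to $\theta_{L'}(n)$, whatever the pilot counts. By (4) with degree $L'$, the total bias is $O(dk/(n\log m))$. By (3) and (4), the added variance in stratum $x$ is at most a constant times $V_x(m)+36^{L'}k/(nm)$.

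**Step 4: Total error.** The strata are independent given the pilot. The mean squared error is therefore at most a constant times
$$\frac1m+\min\Big\{\frac Km,\frac{dK^2}{m^2}\Big\}+\Big(\frac{dk}{n\log m}\Big)^2+\frac{36^{L'}dk}{nm}.$$
The last term is at most $(dk/(n\log m))^2+36^{2L'}m^{-2}\log^2m$. We have $36^{2L'}\lesssim\max\{k,m\}^{0.9}$ and $k\lesssim m\log m$, so the second summand is $O(1/m)$. Under the conditions of the theorem, the mean squared error is an arbitrarily small multiple of $\epsilon^2$, and Chebyshev's inequality completes the proof. ∎

### B.2 Proof of the Lower Bound in Theorem 3

A policy with infinite confounded data can simulate any finite sample, so Corollary 1 gives $m\gtrsim m^*\ge\epsilon^{-2}$.

Suppose that $n\log m\le c\,dk/\epsilon$. Since $n\ge m$, this implies $dk\gtrsim c^{-1}\sqrt m\log m$. Take
$$J=d\lfloor k/2\rfloor-1,\qquad L=40+\lceil\log m\rceil,\qquad\eta=1000\epsilon.$$
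For small $c$, the ratio $L^2/J$ is as small as we wish, and $\kappa J/(2\eta)\ge100n$.

Spread the $J+1$ pairs of one instance of $\mathcal H_\chi(J,L,\eta)$ over the strata, with $\lfloor k/2\rfloor$ in each, and normalize globally. Formula (8) still gives the ATE. By (9), it is within $\epsilon$ of its center with probability at least $0.99$, and the two centers differ by at least $5\epsilon$.

Draw a Poisson sample with means $\kappa$ times the weights, listed in random order. It contains at least $n$ records with probability at least $0.98$. Running an $\epsilon$-accurate policy on the first $n$ would thus identify $\chi$ with probability above $0.6$.

Now strengthen the policy. Tell it the pair and the group $(y,t)$ of every record, and let each reveal *open* a whole pair by showing $\sigma$ for all its records. The four group totals of a pair have the same law under both signs. The likelihood ratio of a transcript is therefore the product of $P_+(\nu_j)/P_-(\nu_j)$ over the opened random pairs.

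At most $m$ pairs are opened, and Lemma 3 bounds each factor for every count vector. The ratio thus lies between $(1+e^{-L})^{-m}$ and $(1+e^{-L})^m$, however the pairs were chosen. Since $me^{-L}\le e^{-40}$, no test identifies $\chi$ with probability $0.6$. ∎

## C Trial Emulation

### C.1 Proof of the Upper Bound in Theorem 4

We first generate $r$ outcomes for one pair $(x,t)$. It suffices to draw $S\sim\mathrm{Bin}(r,\psi_t(x))$ and list the $S$ successes and $r-S$ failures in random order. Write
$$\pi=P(t\mid x),\quad y=P(Y=1\mid x,t),\quad q_z=P(z\mid x,t),\quad q'_z=P(z\mid x,1-t).$$
By (1), $q'_z\le q_z/\beta'$, where $\beta'=\beta(1-\pi)$.

**Step 1: Matching.** Draw $R\sim\mathrm{Bin}(r,\pi)$ and put $r'=r-R$. Deconfound $r'$ random records of arm $1-t$, called *anchors*. Consider an i.i.d. stream of records of arm $t$, called *donors*. Match the $i$th anchor in category $z$ with the $i$th donor in that category, and let $H$ count the successes among matched donors.

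Given $R$, the variable $H$ is binomial with $r'$ trials and success probability $\sum_zq'_zP(Y=1\mid x,t,z)$. Adding a conditionally independent $\mathrm{Bin}(R,y)$ variable therefore gives $\mathrm{Bin}(r,\psi_t(x))$.

**Step 2: Stopping early.** Let $g_R$ be the mass function of $\mathrm{Bin}(R,y)$. Following Wilson (2000), draw $G\sim g_R$ and then $V$ uniform on $(0,g_R(G))$. By unimodality, $I=\{j:g_R(j)\ge V\}$ is an integer interval. Given $V$, the variable $G$ is uniform on $I$. Moreover, $E[|I|^{-1}\mid R]=\max g_R$.

Let $S(h)$ be the unique element of $h+I$ congruent to $G$ modulo $|I|$. For each fixed $h$, the difference $S(h)-h$ has law $g_R$. Thus $S=S(H)$ has the required distribution. Also $P(S(h)\ne S(h+1)\mid R)=\max g_R$.

Reveal the donors one at a time. After $s$ donors, let $H_s$ count the matched successes and $U_s$ the unmatched anchors. Then $H\in[H_s,H_s+U_s]$. Stop as soon as $S(\cdot)$ is constant on this interval, and output its value. Given $R$, the probability of continuing past $s$ is at most $E[U_s\mid R]\max g_R$.

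**Step 3: Cost of a batch.** Condition on $R$. Let $A_z\sim\mathrm{Bin}(r',q'_z)$ and $B_z\sim\mathrm{Bin}(s,q_z)$ count the anchors and donors in category $z$. Since $(A_z-B_z)_+\le A_z2^{A_z-1-B_z}$, for $s\ge s_0=\lceil2r'/\beta'\rceil$ we have
$$E(A_z-B_z)_+\le r'q'_ze^{r'q'_z}(1-q_z/2)^s\le r'q'_z(1-q_z/2)^{s-s_0}.$$
Hence $\sum_{s\ge s_0}E[U_s\mid R]\le2r'k/\beta'$. The conditional expected cost is at most
$$r'+\frac{3r'}{\beta'}+\frac{2r'k}{\beta'}\max g_R.$$
Let $R^*\sim\mathrm{Bin}(r-1,\pi)$. Then $E[r'\max g_R]=r(1-\pi)E\max g_{R^*}$. Appendix A.1 and Jensen's inequality give
$$E\max g_{R^*}\le\big(r\pi y(1-y)\big)^{-1/2}\le\sqrt{2/(rv)}.$$
Since also $\max g_{R^*}\le1$, the expected cost of a batch is at most
$$\frac{4r}\beta+\frac{3k}\beta\min\{r,\sqrt{r/v}\}. \tag{13}$$

**Step 4: Adaptive trials.** For each $(x,t)$, generate independent batches of sizes $1,2,4,\dots$. Open a batch only when a request finds the earlier ones exhausted. Whether a batch is opened is independent of its own cost.

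If the trial makes $N_{xt}$ requests for $(x,t)$, the opened sizes are the powers of two up to $N_{xt}$. They sum to at most $2N_{xt}$, and their square roots sum to at most $3.5\sqrt{N_{xt}}$. Summing (13) and using $\sum_{x,t}\sqrt{N_{xt}}\le\sqrt{2dN}$ proves the bound. ∎

### C.2 Proof of the Lower Bound in Theorem 4

**Step 1: Instances.** In each stratum, take pairs $(\lambda_j,0,w_j)$ from Appendix A.3, with $\sum_j\lambda_j\le4v$, and multiply their treated weights by $\beta$. Treat these weights as probabilities. Give the remaining probability to one further category, so that
$$P(0,0\mid x)=P(1,0\mid x)=\tfrac14,\qquad P(1,1\mid x)=v,\qquad P(0,1\mid x)=\tfrac12-v.$$
Every category has $P(t\mid x,z)\ge\beta/2$, so (1) holds.

Pair $j$ contributes $\lambda_j/(4-w_j^2)$ to $\psi_1(x)$, up to a term that does not depend on $w_j$. Changing $w_j$ from $0$ to $\pm1/2$ therefore increases $\psi_1(x)$ by $\lambda_j/60$.

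Only reveals in group $(y,t)=(0,1)$ depend on the $w_j$. Such a reveal *hits* pair $j$ with a probability $\pi_j\in(0,\beta\lambda_j]$ that does not depend on them. A hit shows $\sigma$ with probability $(1+\sigma w_j)/2$.

**Step 2: The term $N/\beta$.** Use the construction with $v$ replaced by $1/8$, which remains in the model. Take one pair with $\lambda_1=1/2$, and compare $w_1=0$ with $w_1=1/2$. Each reveal has divergence at most $\beta$. By Pinsker's inequality, $N$ treated outcomes have divergence at least $2N/120^2$. The chain rule gives an expected cost of $\Omega(N/\beta)$.

**Step 3: Each pair must sometimes be hit twice.** Let $d'=\min\{d,N\}$. Consider the trial that treats $r=\lfloor N/d'\rfloor$ participants in each of $d'$ strata. Put $\Lambda=\min\{r,\sqrt{r/v}\}$ and use $J=\lfloor(k-1)/2\rfloor$ pairs per stratum. Independently for all pairs, draw a uniform sign $\chi_j$. Set $w_j=0$ if $\chi_j=-1$, and draw $w_j$ uniformly from $\{\pm1/2\}$ otherwise.

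Fix one of these strata and let $S$ be its number of emulated successes. Let $i_0$ be a mode of $\mathrm{Bin}(r-1,2v)$. The derivative of $\psi\mapsto P(\mathrm{Bin}(r,\psi)>i_0)$ is $rP(\mathrm{Bin}(r-1,\psi)=i_0)$, which is at least $c\Lambda$ near $\psi=2v$. As the $\lambda_j$ tend to zero, $\psi_1(x)$ tends to $2v$. For sufficiently small $\lambda_j$, exactness therefore implies
$$E\big[\chi_j\mathbf 1\{S>i_0\}\big]\ge c_1\Lambda\lambda_j$$
for an absolute constant $c_1>0$.

A transcript with at most one hit of pair $j$ has the same probability under $\chi_j=\pm1$. Such transcripts contribute nothing to this expectation. Hence
$$P(\text{pair }j\text{ is hit at least twice})\ge c_1\Lambda\lambda_j. \tag{14}$$

**Step 4: Separating the scales.** Let $M$ count the reveals in group $(0,1)$ of this stratum. Let $\rho_j$ be the position of the second hit of pair $j$ in that group's infinite stream.

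Set $s_1=0$. Given $s_j$, choose $\lambda_j>0$ small enough for Steps 1 and 3, and also so that $P(\rho_j\le s_j)\le(s_j\pi_j)^2\le c_1\Lambda\lambda_j/3$. Then choose $s_{j+1}>s_j$ so that $P(\rho_j>s_{j+1})\le c_1\Lambda\lambda_j/3$.

The decision to make the $i$th reveal precedes its result. So (14) gives
$$\frac{c_1\Lambda\lambda_j}3\le\sum_{s_j<i\le s_{j+1}}P(\rho_j=i,\ M\ge i)\le\beta\lambda_j\sum_{s_j<i\le s_{j+1}}P(M\ge i).$$
These ranges of $i$ are disjoint, and thus $EM\ge c_1J\Lambda/(3\beta)$. Summing over the $d'$ strata, the expected cost under the prior is at least a constant times
$$\frac{kd'\Lambda}\beta\gtrsim\frac k\beta\min\Big\{N,\sqrt{dN/v}\Big\}.$$
Some distribution in the support of the prior has at least this cost. Combining this bound with Step 2 completes the proof. ∎
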